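# Quota Explorer: near-optimal restart models at a cost linear in the number of states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for policy gradient methods degrade with the mismatch between the restart distribution and the states that good policies visit. Miani, Parton and Romito build a restart distribution by exploration. Given a PAC solver and exact visitation distributions, they bound how often any policy enters the states left poorly visited, and they leave open a bound on the mismatch itself.

We strengthen their theorem in both respects, for every MDP with $S$ states, $A$ actions and effective horizon $H$. First, we obtain their bound with a leading constant arbitrarily close to the optimal one, from $\tilde O(SAH/\epsilon)$ sampled steps and with no oracle. The same budget gives mismatch $O(S)$ outside visitation mass $\epsilon$, and it is optimal up to logarithms. Second, $\tilde O(SAH^2/\epsilon)$ steps give a mismatch within an absolute constant of the best that any mixture of policies attains *in the given MDP*. This second procedure is not computationally efficient. Its sample cost is optimal in $S$, $A$ and $\epsilon$, and it cannot be lowered to the first one.

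## 1 Introduction

A policy gradient method improves a policy only where its trajectories go. Global guarantees therefore involve a restart distribution $\mu$ and scale with the *mismatch coefficient* $\|d^{\pi^*}/\mu\|_\infty$, where $d^\pi$ is the state visitation distribution of $\pi$ [KL02, AKLM21, ZKOB21]. If the environment can only be reset to one state, this coefficient is usually infinite.

The Curious Explorer (CE) of Miani, Parton and Romito [MPR21] manufactures $\mu$ by repeatedly asking a solver to reach poorly visited states. Suppose that visitation distributions are known exactly, and that an $\epsilon$-accurate solver is called $n$ times. With a constant threshold, their Theorem 1 says that the average $\mu$ of the collected distributions satisfies

$$\max_\pi d^\pi(\{s:\mu(s)\le\beta\})\le 2\beta S+2\epsilon+\frac{2\mathfrak e}{n},\qquad \mathfrak e=\sum_s\max_\pi d^\pi(s).\tag{1}$$

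Two questions remain. The first is the true price of (1) in samples. For small $\epsilon$, a single solver call already takes $\Omega(SAH/\epsilon^2)$ samples in the worst case [AMK13, SWWYY18]. The second, raised in [MPR21], is how small the mismatch of a learned restart model can be made.

## 2 Original contribution

We introduce *Quota Explorer* (QE), which uses only sampled transitions and resets to the initial state. Write $C_\epsilon(\mu)$ for the mismatch of $\mu$ against all policies when visitation mass $\epsilon$ may be ignored. Write $C_0^*$ for the smallest exact mismatch of any mixture of policies. Section 4 gives the definitions.

| Guarantee | Steps | Lower bound (Theorem 4) |
|---|---|---|
| (1) with right side $(1+\alpha)\beta S+\epsilon$ (Theorem 1) | $\tilde O(SAH/(\alpha^2\epsilon))$ | $\Omega(SAH/\epsilon)$ |
| $C_\epsilon(\mu)=O(S)$ (Theorem 2) | $\tilde O(SAH/\epsilon)$ | $\Omega(SAH/\epsilon)$ |
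| $C_\epsilon(\mu)=O(C_0^*)$ (Theorem 3) | $\tilde O(SAH^2/\epsilon)$ | $\Omega((SH+\sqrt S H^2)A/\epsilon)$ for $H\le S$ |

Theorem 3 is the main result. The number $C_0^*$ can be anywhere between $1$ and $S$, and QE matches it without knowing it. For large $S$, the budget is far too small to learn the transition model. Two ideas make this possible.

- We estimate the best visitation of *all* sets of states at once. The error for a set is proportional to its size and to the mismatch of the data. This is just accurate enough to halve the mismatch, and we iterate.
- We collect visits with an optimistic rule that estimates decrements of its value function on dyadic time intervals. It allows rewards to be switched off adaptively, with no cost quadratic in $S$.

## 3 Related work

$E^3$ [KS02] and R-MAX [BT02] reward a state until it has been seen often enough. PC-PG [AHKS20] and CE use such rewards to grow a restart distribution. QE keeps this idea, with a separate quota and price for each state.

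Reward-free exploration [JKSY20, LYCF23] builds a cover as its first stage. The best bound we know for that stage is by Ridel and Cohen [RC26]. They prove an analogue of (1), up to logarithmic factors, from $\tilde O(S^2AH^4/\epsilon)$ episodes. Their MDPs are time-inhomogeneous and their values are unnormalized, so the powers of $H$ are not directly comparable with ours. QE removes a factor $S$ and is optimal in $H$ for the discounted problem.

SSTP [ZDJ20] combines quota rewards with truncated values and needs only logarithmically more episodes as $H$ grows. We borrow both devices. Its cost is quadratic in $S$, as are the lower-order terms of recent discounted regret bounds [ZZC26]. Chen and Zhang [CZ26] avoid such terms for $M$ rewards given in advance, at a cost proportional to $SA\log(M)/\epsilon^2$. A cover concerns all $2^S$ indicator rewards.

Active coverage [ATK23] is the closest work to Theorem 3. It identifies the episodic analogue of $C_0^*$ as the cost of covering states in proportion to their reachability. Its algorithm first estimates the reachability of each state separately. It then loses a logarithmic factor, plus an additive $\tilde O(\varphi S^2AH^2)$ episodes, where $\varphi$ is the cost of visiting every relevant state-action pair once. The quantity $\mathfrak e$ is a version of *coverability* [XFBJK22], which also governs the model-based and model-free guarantees of [AFK24]. We know of no earlier constant-factor approximation of $C_0^*$ at a cost linear in $S$.

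Several tools are borrowed:

- one-step optimistic updates [EMGM19];
- estimation of value differences [SWWYY18, ZZJ20], and dyadic prefix sums [Fen94];
- confidence bounds by betting [WR24];
- multiplicative weights for covering [PST95];
- witness counting in the style of [MT10];
- tree and birthday constructions for lower bounds [DMKV21, GR00].

## 4 Background

The MDP has state space $\mathcal S$ of size $S$, $A$ actions, unknown transitions $P_{sa}$, initial state $s_0$, and discount $\gamma=1-1/H$. A *step* is a transition or a reset to $s_0$. Policies may depend on the history. The visitation distribution is

$$d^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(s_t=s).$$

An *episode* starts at $s_0$ and stops with probability $1-\gamma$ after each state. Its last state has law $d^\pi$, and its expected number of visits to $s$ is $Hd^\pi(s)$.

The set $\Omega$ of all $d^\pi$ is compact and convex, and stationary policies attain all of it [Put94]. A *restart model* is a mixture of stored policies. We identify it with its visitation distribution $\mu\in\Omega$, which is sampled by running one episode. Define

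$$C_\epsilon(\mu)=\inf\Big\{C\ge0:\max_\pi\sum_s\big(d^\pi(s)-C\mu(s)\big)_+\le\epsilon\Big\},\qquad C^*_\epsilon=\min_{\mu\in\Omega}C_\epsilon(\mu).$$

Thus $C_0(\mu)=\max_\pi\|d^\pi/\mu\|_\infty$, the coefficient in Theorem 2 of [MPR21]. We have $1-\epsilon\le C^*_\epsilon\le C^*_0\le S$. For the last inequality, mix one maximizing policy per state.

For $f:\mathcal S\to\mathbb R$, the *clipped value* $W_f$ is the unique solution of

$$W_f(s)=\operatorname{clip}_{[0,1]}\Big(f(s)+\gamma\max_aP_{sa}W_f\Big),\qquad\text{and}\qquad \mathsf W(f):=W_f(s_0).$$

If $0\le f\le1/H$, the clipping is inactive and $\mathsf W(f)=H\max_\pi\langle d^\pi,f\rangle$. We call $\mu$ a *$(C,\epsilon)$-cover* if

$$\mathsf W(f)\le\epsilon+CH\langle\mu,f\rangle\qquad\text{for all }f\ge0.$$

Taking $f=\mathbf 1_B/H$ shows that a $(C,\epsilon)$-cover has $C_\epsilon(\mu)\le C$.

The letter $K$ and the sign $\lesssim$ stand for absolute constants. The notation $\tilde O$ hides powers of logarithms of all parameters, including $1/\delta$.

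## 5 Results

All proofs are in Appendix A.

### 5.1 The exploration phase

The basic routine runs for $T$ steps, where $T\ge2$ is a power of two. It resets with probability $1-\gamma$ at each step, so a pair $x=(s,a)$ has next-state law

$$\bar P_x=\gamma P_x+(1-\gamma)\delta_{s_0}.$$

Put $N=T/H$ and $\iota=\log(SAT^3/\delta)$.

An integer $v\ge1$ has *level* $j$ if it is an odd multiple of $2^j$, and then $v^\pm=v\pm2^j$. Let $\mathrm{ch}(t)$ be the set of positive terms of $t,t^-,t^{--},\dots$. Then $v\in\mathrm{ch}(t)$ exactly when $v\le t<v^+$.

The routine maintains functions $1=V_0\ge V_1\ge\dots\ge0$. With $D_v=V_{v^-}-V_v$, we have

$$V_t=1-\sum_{v\in\mathrm{ch}(t)}D_v.$$

The mean of $D_v$ is estimated only from samples drawn after $D_v$ was fixed. We use

$$\operatorname{lcb}(Y_1,\dots,Y_n)=\sup\Big\{\theta>0:\ \max_{\lambda\in\{1/2,1/4,\dots,1/T\}}\prod_{i\le n}\big(1-\lambda+\lambda Y_i/\theta\big)\ge e^\iota\Big\},$$

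with $\sup\emptyset=0$. Let $L_{v,t}(x)$ be the lcb of the numbers $D_v(s_{u+1})$ with $v\le u<t$ and $(s_u,a_u)=x$.

> **Algorithm 1: Sweep$(c,M)$**, for prices $c\ge0$ and quotas $M\ge0$ on states.
>
> For $t=0,\dots,T-1$:
> 1. Let $n_t(s)$ count the visits to $s$ before time $t$. Set $f_t=\min(c,1)\,\mathbf 1\{n_t<M\}$ and $g_t=V_t(s_0)/H$.
> 2. Set $Q_t(a)=f_t(s_t)+1-\sum_{v\in\mathrm{ch}(t)}L_{v,t}(s_t,a)-g_t$, and let $a_t$ maximize $Q_t$.
> 3. Set $V_{t+1}(s_t)=\min\{V_t(s_t),Q_t(a_t)_+\}$. Leave the other entries unchanged.
> 4. With probability $\gamma$ play $a_t$. Otherwise reset.
>
> Return $\mathcal K=\{n_T<M\}$ and $V_T(s_0)$.

The resets cut a sweep into episodes. The memory at the start of an episode defines a policy, which we let act arbitrarily after time $T$. The restart model of one or several sweeps is the uniform mixture of these policies.

**Proposition 1.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which $\mathsf W(c\mathbf 1_{\mathcal K})\le V_T(s_0)$. For every $\alpha\in(0,1]$,*

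$$\mathbb E\big[V_T(s_0)\mathbf 1_{\mathcal E}\big]\le(1+\alpha)\frac{\langle c,M\rangle}{N}+\frac{KSA\iota^8}{\alpha N}.\tag{2}$$

Constant prices give the improvement of (1).

**Theorem 1.** *Let $\beta:\mathcal S\to[0,1]$ and $\alpha,\epsilon,\delta\in(0,1]$. With $\tilde O(SAH/(\alpha^2\epsilon))$ steps and polynomial time, one can build a restart model $\mu$ such that, with probability at least $1-\delta$,*

$$\max_\pi d^\pi(\{s:\mu(s)\le\beta(s)\})\le(1+\alpha)\sum_s\beta(s)+\epsilon.$$

The leading constant cannot go below $1$. Let $s_0$ have $S-2$ actions, each leading to its own absorbing state with probability $\beta(S-2)/\gamma$ and otherwise to a sink. Every $\mu\in\Omega$ gives one of these absorbing states mass at most $\beta$, while some policy gives it mass $\beta(S-2)$.

To control the mismatch, the quotas themselves must be learned. QE keeps an upper estimate $w$ of how many visits per episode each state can receive. When a sweep certifies that the states with unmet quota are hard to visit, a *rule* lowers $w$ on them. We use the convention $\infty\cdot0=0$.

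> **Algorithm 2: QE$(C,\eta,\text{rule})$.**
>
> Take $J=\lceil K\log(2SH/(\eta\delta))\rceil$. Take $T=\tilde O(SAH/\eta)$ so that the last term of (2) is at most $\eta/2$ for $\alpha=1/2$. Start with $w\equiv H$ and $y\equiv1$.
>
> Repeat until $J$ sweeps have been accepted:
> 1. Run Sweep$(c,M)$ with $c=\eta Cy/\langle w,y\rangle$ and $M=Nw/C$.
> 2. If $V_T(s_0)>4\eta$, go back to step 1. Otherwise accept the sweep.
> 3. Apply the rule to $c'=c\mathbf 1_{\mathcal K}$ to get $w'\in(0,\infty]^{\mathcal S}$. Abort if $\langle w',c'\rangle>\eta C/4$.
> 4. Replace $w$ by $\min(w,w')$, and halve $y$ outside $\mathcal K$.
>
> Return the restart model of all the sweeps.

The rule $w'=4\eta/c'$ gives the best mismatch possible in the worst case, up to a constant.

**Theorem 2.** *With $\tilde O(SAH/\epsilon)$ steps and polynomial time, QE returns a $(2048S,\epsilon)$-cover with probability at least $1-\delta$.*

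A better rule uses data drawn from the current cover. Running QE with $C=16S,8S,4S,\dots$ until it aborts gives the main result.

**Theorem 3.** *Let $\epsilon,\delta\in(0,1)$. There is an algorithm that uses $\tilde O(SAH^2/\epsilon)$ steps and, in every MDP, returns with probability at least $1-\delta$ a $(10^5C^*_{\epsilon'},\epsilon)$-cover $\mu$, where $\epsilon'=\tilde\Omega(\epsilon/H)$. In particular,*

$$C_\epsilon(\mu)\le10^5\,\min_{\nu\in\Omega}\max_\pi\Big\|\frac{d^\pi}{\nu}\Big\|_\infty.$$

**Theorem 4.** *Let $A\ge2$ and $0<\epsilon\le1/64$. Consider an algorithm that takes at most $T$ steps and returns a restart model $\mu$.*

*(a) Let $S\ge16$, $H\ge\log_2S$ and $\Lambda=\lfloor\min(S/4,H)\rfloor$. If $T\le SAH/(2048\epsilon)$, then some MDP has a state $s_*$ with $\max_\pi d^\pi(s_*)\ge2\epsilon$ such that, with probability at least $1/2$,*

$$\mu(s_*)\le256\,\epsilon A^{-\Lambda},\qquad\text{and hence}\qquad C_\epsilon(\mu)\ge A^\Lambda/256.$$

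*(b) Fix an integer $\Gamma\ge1$, and let $H\le S$ be large enough in terms of $\Gamma$. If $C_\epsilon(\mu)\le\Gamma C_0^*$ with probability at least $1/2$ in every MDP, then $T\gtrsim AH^2\sqrt{S/\Gamma}/\epsilon$.*

For large $S$ and $H\ge2\log_2S$, part (a) shows that Theorem 1 (with $\beta=\epsilon/(4S)$ and fixed $\alpha$) and Theorem 2 are optimal up to logarithms. Letting $\epsilon\to0$ in (a) shows that some mass must be ignored under any finite budget. Part (b) with $H=S$ shows that the guarantee of Theorem 3 cannot be had with $\tilde O(SAH/\epsilon)$ steps.

### 5.2 The improvement phase

Fix any reward $r(s,a)\in[0,1]$. Normalize values to lie in $[0,1]$, and put

$$\mathrm{Adv}^\pi(s,a)=r(s,a)/H+\gamma P_{sa}V^\pi-V^\pi(s).$$

The next result replaces the step of [AKLM21, ZKOB21] in which the mismatch coefficient enters. The ignored mass costs only an additive $\epsilon$.

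**Theorem 5.** *If $\mu$ is a $(C,\epsilon)$-cover, then every stationary policy $\pi$ satisfies*

$$V^*(s_0)-V^\pi(s_0)\le\epsilon+CH\sum_s\mu(s)\max_a\mathrm{Adv}^\pi(s,a).$$

*In particular, let $\pi_\theta$ be a softmax policy at which the gradient of $V^{\pi_\theta}(\mu)+\frac{\lambda}{SA}\sum_{s,a}\log\pi_\theta(a|s)$ has sup-norm at most $\lambda/(SA)$. Then $V^*(s_0)-V^{\pi_\theta}(s_0)\le\epsilon+CH\lambda$.*

## 6 Limitations and future work

The rule behind Theorem 3 solves a linear program with exponentially many constraints. We do not know whether polynomial time is possible at the same sample cost. The exact joint dependence of that cost on $S$ and $H$ also remains open.

The benchmark $C_0^*$ ranges over $\Omega$. It excludes samplers with other stopping rules, including the chained episodes of CE. Constants and logarithms are not optimized, and we report no experiments.

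## Appendix A: Proofs of theorems

Subroutines are run with confidence parameter $\delta$ divided by a fixed polynomial in the parameters, which affects only logarithms. "With high probability" refers to the resulting union bound.

### A.1 Clipped values

Let $U:\mathcal S\to[0,1]$.

- $U$ is a *supersolution* for $f$ if $U(s)\ge f(s)+\gamma P_{sa}U$ for all $a$ whenever $U(s)<1$.
- $U$ is a *subsolution* for $f$ if $U(s)\le f(s)+\gamma P_{sa}U$ for some $a$ whenever $U(s)>0$.

The operator defining $W_f$ is a monotone contraction. Hence supersolutions lie above $W_f$, subsolutions lie below it, and $W_f$ is both.

**Lemma 1.**

*(a) $\mathsf W$ is monotone and subadditive on $\mathbb R^{\mathcal S}$.*

*(b) For $f\ge0$ and $\lambda\ge1$, we have $\mathsf W(f)=\mathsf W(\min(f,1))$, $\ \mathsf W(\lambda f)\le\lambda\mathsf W(f)$ and $\mathsf W(f)\le H\max_\pi\langle d^\pi,f\rangle$.*

*(c) For $c\ge0$, there is a set $Z$ with $\mathsf W(\mathbf 1_Z)\le\mathsf W(c)$ and $H\max_\pi\langle d^\pi,c\mathbf 1_{Z^c}\rangle\le\mathsf W(c)$.*

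*Proof.* Monotonicity and the identity in (b) are immediate. The other claims in (a) and (b) follow from the supersolutions $\min(1,W_f+W_g)$, $\min(1,\lambda W_f)$ and $\min(1,U_f)$. Here $U_f$ is the ordinary unnormalized optimal value of the reward $f$.

For (c), take $Z=\{W_c=1\}$. Then $W_c$ is a supersolution for $\mathbf 1_Z$. Let $U=U_{c\mathbf 1_{Z^c}}$ and $u=\max U$, and suppose $u>1$. Since $U\le\gamma u$ on $Z$, the maximum is attained at some $s\notin Z$. But $U/u$ is a subsolution for $c$, so $W_c(s)=1$, a contradiction. Thus $u\le1$, and $U$ itself is a subsolution for $c$. ∎

### A.2 Proof of Proposition 1

**Lemma 2.** *Let $Y_1,\dots,Y_n\in[0,1]$ be i.i.d. with mean $m$ and variance $\sigma^2$, where $0\le n\le T$. With probability at least $1-Te^{-\iota}$,*

$$0\le m-\operatorname{lcb}\le K\Big(\sigma\sqrt{\frac{\iota}{n+1}}+\frac{m\iota}{n+1}\Big).\tag{3}$$

*Proof.* The case $m=0$ is trivial. Otherwise each product is nonincreasing in $\theta$ and has mean $1$ at $\theta=m$. Markov's inequality gives the left bound, except with probability $e^{-\iota}\log_2T$.

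The right bound is trivial if $n<64\iota$. Otherwise put $g=8\sigma\sqrt{\iota/n}+8m\iota/n$. The bound is again trivial if $g\ge m/2$, so assume $\theta:=m-g>g$.

The number $\lambda_0=4\iota\theta/(ng)$ lies in $[1/T,1/2]$. Pick a grid point $\lambda\in[\lambda_0,2\lambda_0]$. Since $1/(1+z)\le1-z+2z^2$ for $z\ge-1/2$,

$$\mathbb E\frac1{1-\lambda+\lambda Y_1/\theta}\le1-\frac{\lambda g}\theta+\frac{2\lambda^2(\sigma^2+g^2)}{\theta^2}\le1-\frac{\lambda g}{2\theta}.$$

The last step uses $\lambda/\theta\le8\iota/(ng)$, $g^2\ge64\sigma^2\iota/n$ and $n\ge64\iota$. So the reciprocal of the product has mean at most $e^{-2\iota}$. Hence $\operatorname{lcb}\ge\theta$, except with probability $e^{-\iota}$. ∎

For $Y:\mathcal S\to[0,1]$ with $m=\bar P_xY$, let $\sigma_x^2(Y)$ be its variance under $\bar P_x$. With $0/0=0$, define

$$\psi_x(Y)=\bar P_x\frac{(Y-m)^2}{Y+m},\qquad\Psi_x(t)=\frac1T+\sum_{v\in\mathrm{ch}(t)}\psi_x(D_v).$$

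The functional $\psi_x$ is subadditive, because $(a,b)\mapsto a^2/b$ is. Also $(y-m)^2\ge(y+m)(y-3m)$, so

$$\psi_x(Y)\ge\bar P_x(Y-3m)_+.\tag{4}$$

**Lemma 3.** *For every sequence $1=V_0\ge\dots\ge V_T\ge0$ and every $x$,*

$$\sum_{1\le v<T}\frac{\sigma_x^2(D_v)}{\Psi_x(v)}\lesssim\iota^4.$$

*Proof.* There are at most $\iota$ levels, so it suffices to bound one level by $O(\iota^3)$. Put $m_v=\bar P_xD_v$. The intervals $[v^-,v)$ of one level are disjoint, so $\sum_vm_v\le1$.

Use $y+m\le6m$ for $y\le5m$, and $y-m\le2(y-3m)$ for $y>5m$. This gives

$$\sigma_x^2(D_v)\le6m_v\psi_x(D_v)+8\int_0^1\mathbf 1\{3m_v\le z\}\,\bar P_x(D_v-z)_+\,dz.$$

The first term contributes at most $6$ to the sum.

Fix $z\in(0,1]$. Call a dyadic interval $[u,u')\subseteq[0,T)$ *light* if $3\bar P_x(V_u-V_{u'})\le z$. At most $3/z$ intervals of each length are not light. Hence there are $O(\iota/z)$ maximal light intervals, and every $[v^-,v)$ with $3m_v\le z$ lies in one of them.

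Take a maximal light interval $[u,u')$. Let $v_1<v_2<\cdots$ be the indices of our level with $[v_i^-,v_i)\subseteq[u,u')$, and put $h_i=\bar P_x(D_{v_i}-z)_+$. The sequence $v_i,v_i^-,\dots$ passes through $u$, so $V_u-V_{v_i}$ is a sum of $D_v$ over a subset of $\mathrm{ch}(v_i)$. Subadditivity of $\psi_x$, then (4), then superadditivity of $y\mapsto(y-z)_+$ give

$$\Psi_x(v_i)-\frac1T\ge\psi_x(V_u-V_{v_i})\ge\bar P_x(V_u-V_{v_i}-z)_+\ge h_1+\dots+h_i.$$

Since $\sum_ih_i\le z$, we get $\sum_ih_i/\Psi_x(v_i)\le\log(1+Tz)$. The integral term therefore contributes

$$O\Big(\iota\int_0^1\frac{\log(1+Tz)}z\,dz\Big)=O(\iota^3).\qquad∎$$

*Proof of Proposition 1.* Write $x_t=(s_t,a_t)$. Given the history up to time $v$, the function $D_v$ is fixed and the later successors of each pair $x$ are i.i.d. with law $\bar P_x$.

Let $\tau$ be the first $t<T$ at which some $L_{v,t}(x)$ with $v\in\mathrm{ch}(t)$ violates (3), and let $\tau=T$ if there is none. This is a stopping time. By a union bound over $v$, $x$ and $n$, the event $\mathcal E=\{\tau=T\}$ has probability at least $1-\delta$.

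**The certificate.** Since $\gamma P_xV_t=\bar P_xV_t-g_t$, for $t<\tau$ we have

$$Q_t(a)=f_t(s_t)+\gamma P_{s_ta}V_t+e_t(a),\qquad e_t(a)=\sum_{v\in\mathrm{ch}(t)}\big(\bar P_{s_ta}D_v-L_{v,t}(s_t,a)\big)\ge0.$$

Both $f_t$ and $V_t$ are nonincreasing in $t$. By induction, $V_t$ is a supersolution for $f_t$ for all $t\le\tau$. This proves the first claim. It also shows that

$$\ell_u(s,a):=V_u(s)-\bar P_{sa}V_u\ge-g_u\qquad(u\le\tau).$$

Note that $\ell_0=0$.

**Reduction to estimation errors.** Put $e_t=e_t(a_t)$ and $G=\mathbb E\sum_{t<\tau}g_t$. Put $\Delta_t=\|V_t-V_{t+1}\|_\infty$, so that $\sum_t\Delta_t\le S$. For $t<\tau$, the inequality $V_{t+1}(s_t)\le Q_t(a_t)$ reads

$$g_t\le f_t(s_t)+e_t+\Delta_t+\bar P_{x_t}V_t-V_t(s_t).$$

In expectation we may replace $\bar P_{x_t}V_t$ by $V_t(s_{t+1})\le V_{t+1}(s_{t+1})+\Delta_t$, and the sum telescopes. Also $\sum_tf_t(s_t)\le\langle c,M\rangle+S$. Hence

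$$G\le\langle c,M\rangle+3S+\mathbb E\sum_{t<\tau}e_t.\tag{5}$$

**Bounding $\Psi$.** We claim that

$$\mathbb E\sum_{t<\tau}\Psi_{x_t}(t)\lesssim\iota^2(G+S).\tag{6}$$

Fix a level $j$. Let $\sum'$ run over the indices $v$ of level $j$ and the times $v\le t<\min(v^+,\tau)$. Let $[t]$ be $t$ rounded down to a multiple of $2^j$.

We have $V_{[t]}\ge V_{[t+1]}$, and $g_{[t]}\le g_{t-2^j}$ for $t\ge2^j$. Telescoping in expectation gives

$$\mathbb E\sum_{2^j\le t<\tau}\big(\ell_{[t]}(x_t)+g_{[t]}\big)\le1+G,$$

and all terms of this sum are nonnegative. For the terms of $\sum'$ we have $[t]=v$ and

$$\bar P_{x_t}D_v-D_v(s_t)=\ell_v(x_t)-\ell_{v^-}(x_t)\le\big(\ell_v(x_t)+g_v\big)+g_{v^-}\mathbf 1\{v^->0\}.$$

If $v^->0$, then $0\le t-2^{j+1}<v^-$, so $g_{v^-}\le g_{t-2^{j+1}}$. Therefore

$$\mathbb E\,{\sum}'\big(\bar P_{x_t}D_v-D_v(s_t)\big)_+\le2G+1.\tag{7}$$

Let $\phi(y)=\int_0^y\log\frac{1+1/T}{z+1/T}\,dz$. On $[0,1]$ we have $0\le\phi'\le\iota$ and $\phi''(y)=-1/(y+1/T)$. For $Y$ with mean $m=\bar P_xY$, Taylor's formula gives

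$$\phi(m)-\bar P_x\phi(Y)\ge\tfrac12\bar P_x\frac{(Y-m)^2}{Y+m+1/T}\ge\tfrac12\big(\psi_x(Y)-1/T\big).$$

Consequently

$$\tfrac12\big(\psi_{x_t}(D_v)-1/T\big)\le\iota\big(\bar P_{x_t}D_v-D_v(s_t)\big)_++\phi(D_v(s_t))-\bar P_{x_t}\phi(D_v).$$

For fixed $v$, the last two terms telescope in expectation to at most

$$\mathbb E\,\phi(D_v(s_v))\le\iota\,\mathbb E\sum_{v^-\le t<v}\Delta_t.$$

With (7), this gives $\mathbb E\sum'\psi_{x_t}(D_v)\lesssim\iota(G+S)$. Summing over levels proves (6).

**Conclusion.** Let $n_{v,x}$ count the times $t\in[v,\min(v^+,\tau))$ with $x_t=x$. Summing (3) over these visits gives

$$\sum_{t<\tau}e_t\lesssim\sum_{v,x}\Big(\sigma_x(D_v)\sqrt{\iota\,n_{v,x}}+\iota^2\bar P_xD_v\Big).$$

The second part is $O(SA\iota^3)$. For the first part, $v\in\mathrm{ch}(t)$ implies $\Psi_x(v)\le\Psi_x(t)$, so

$$\sum_{v,x}n_{v,x}\Psi_x(v)\le\iota\sum_{t<\tau}\Psi_{x_t}(t).$$

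Cauchy–Schwarz, Lemma 3, Jensen's inequality and (6) now yield

$$\mathbb E\sum_{t<\tau}e_t\lesssim\sqrt{SA\iota^8(G+S)}+SA\iota^3.$$

Insert this in (5) and use the AM–GM inequality to get $G\le(1+\alpha)\langle c,M\rangle+KSA\iota^8/\alpha$. Finally, $G\ge N\,\mathbb E[V_T(s_0)\mathbf 1_{\mathcal E}]$. ∎

Computing each lcb from below by bisection, to accuracy $T^{-2}$, adds at most $1$ to $\sum_te_t$. So a sweep takes polynomial time.

### A.3 Proof of Theorem 1

Put $\lambda=\alpha/10$. Consider one sweep, with episode policies $\pi_1,\dots,\pi_k$ and restart model $\mu$. By a Chernoff bound, $k\le(1+\lambda)N+K\iota/\lambda$ with high probability.

Fix $s$. Let $Z_i$ count the visits to $s$ in episode $i$, where the last episode is completed for the purpose of the analysis. Define $\theta$ by $e^\theta=1+\lambda/H$.

The quantity $e^{\theta Z_i}-1$ is a sum, over the visits to $s$, of $(e^\theta-1)e^{\theta Z'}$, where $Z'$ counts the later visits. Here $Z'$ is at most the remaining length of the episode. That length is geometric and independent of the past, and its exponential moment at $\theta$ is $1/(1-\gamma\lambda)$. Hence

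$$\mathbb E[e^{\theta Z_i}\mid\text{earlier episodes}]\le1+\frac{\lambda}{1-\lambda}\,d^{\pi_i}(s).$$

Since $\theta\ge\lambda/((1+\lambda)H)$, Ville's inequality gives, with high probability and for all $s$,

$$\frac{n_T(s)}H\le\frac{1+\lambda}{1-\lambda}\,k\mu(s)+\frac{2\iota}\lambda.$$

Choose $c\equiv1/H$ and $M=(1+4\lambda)T\beta+K'H\iota/\lambda$, with $K'$ a large absolute constant. The two bounds above give $\{\mu\le\beta\}\subseteq\mathcal K$. On $\mathcal E$, it follows that $\max_\pi d^\pi(\{\mu\le\beta\})\le V_T(s_0)$.

By (2) with $\lambda$ in place of $\alpha$, and Markov's inequality, with probability at least $\lambda/(1+\lambda)$ we have

$$V_T(s_0)\mathbf 1_{\mathcal E}\le(1+\lambda)^2(1+4\lambda)\sum_s\beta(s)+\frac{KSA\iota^8}{\lambda N}.$$

The right side is at most $(1+\alpha)\sum_s\beta(s)+\epsilon$ for a suitable $N=\tilde O(SA/(\alpha\epsilon))$. Run $\lceil2\lambda^{-1}\log(2/\delta)\rceil$ independent sweeps, and keep the one with the smallest $V_T(s_0)$. ∎

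### A.4 Proof of Theorem 2

Let $F\le\mathsf W$ be a monotone subadditive functional on nonnegative rewards. Call $w\in[0,\infty]^{\mathcal S}$ an *$\eta'$-envelope* for $F$ if

$$F(f)\le\eta'+\langle w,f\rangle\qquad\text{for all }f\in[0,1]^{\mathcal S}.$$

The minimum of two envelopes is an envelope, and the errors add. To see this, split $f$ according to which envelope is smaller.

**Lemma 4.** *Suppose the rule returns an $\eta'$-envelope for $F$ whenever $\mathsf W(c')\le4\eta$. With high probability, QE uses at most $4J$ sweeps and calls the rule only on such $c'$. Moreover, unless it aborts, its output $\mu$ is such that $128CH\mu$ is a $(J\eta'+\eta)$-envelope for $F$.*

*Proof.* Every sweep has $\langle c,M\rangle=\eta N$. By (2) and Markov's inequality, $V_T(s_0)\mathbf 1_{\mathcal E}\le4\eta$ with conditional probability at least $1/2$. So with high probability all the events $\mathcal E$ hold, $4J$ sweeps suffice, and there are at most $8JN$ episodes.

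Accepted sweeps then have $\mathsf W(c')\le4\eta$. The initial $w\equiv H$ is a $0$-envelope by Lemma 1(b). Hence the final $w$ is a $J\eta'$-envelope.

An accepted sweep that does not abort changes $\Phi=\langle w,y\rangle$ to at most

$$\tfrac12\Phi+\langle w',y\mathbf 1_{\mathcal K}\rangle\le\tfrac34\Phi.$$

Let $B$ be the set of states at which $y$ was halved at most $J/4$ times. At the end,

$$\sum_{s\in B}w(s)\le SH\,(3/4)^J\,2^{J/4}\le\eta.$$

For a state $s$ and an episode $i$, let $X_i=\min(1,Z_i/M(s))$. Here $Z_i$ counts the visits to $s$, and $M$ is the quota in force. Ville's inequality gives, with high probability and for all $s$,

$$\sum_iX_i\le2\sum_i\mathbb E[X_i\mid\text{earlier episodes}]+J/8.$$

Since $w$ only decreases, each conditional mean is at most $CHd^{\pi_i}(s)/(Nw(s))$, with $w$ the final vector. If $s\notin B$, its quota was met in more than $J/4$ sweeps, so $\sum_iX_i\ge J/4$. Thus

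$$\frac J8\le\frac{2CH\cdot8JN\mu(s)}{Nw(s)},\qquad\text{that is,}\qquad w(s)\le128CH\mu(s).$$

Together with the bound on $B$, this proves the lemma. ∎

*Proof of Theorem 2.* Take $F=\mathsf W$, $C=16S$ and $w'=4\eta/c'$. Then $\langle w',c'\rangle\le4\eta S=\eta C/4$, so QE never aborts.

If $\langle w',f\rangle<\infty$, then $f\le(1+\langle1/c',f\rangle)c'$. Lemma 1(b) gives $\mathsf W(f)\le4\eta+\langle w',f\rangle$. Apply Lemma 4 with $\eta'=4\eta$, choosing $\eta=\tilde\Omega(\epsilon)$ so that $(4J+1)\eta\le\epsilon$. The resulting inequality extends from $[0,1]^{\mathcal S}$ to all $f\ge0$, because $\mathsf W(f)=\mathsf W(\min(f,1))$. ∎

### A.5 Proof of Theorem 3

Fix $\eta=\tilde\Omega(\epsilon)$, to be specified at the end, and put $C^*=C^*_{\eta/H}$.

**A base distribution.** Let $I$ be the least positive integer with $6(I+1)SH2^{-I}\le\eta$. For $0\le i\le I$, put $\beta_i=2^{i-I}$. Theorem 1, with $\alpha=1$ and accuracy $S\beta_0$, gives restart models $\nu_i$ with

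$$\max_\pi d^\pi(\{\nu_i\le\beta_i\})\le3S\beta_i.$$

This costs $\tilde O(SAH^2/\eta)$ steps. Let $\nu$ be the average of the $\nu_i$, and put $\kappa=\beta_0/(I+1)$. Considering the least $i$ with $\nu_i(s)\le\beta_i$ shows that

$$\min(1,\kappa/\nu)\le\sum_{i=0}^I2^{1-i}\mathbf 1\{\nu_i\le\beta_i\}.$$

By Lemma 1(b),

$$\mathsf W(\min(1,\kappa/\nu))\le6(I+1)SH\beta_0\le\eta.\tag{8}$$

**The data of one stage.** A stage with parameter $C$ starts from a $(256C,\epsilon_0)$-cover $\mu$. Put

$$\iota'=K\log\frac{2SAH}{\eta\delta},\qquad n=\Big\lceil\frac{80000A\iota'}{\kappa}\Big\rceil,\qquad\zeta=\frac{C\eta}{96S}.$$

Draw $n$ states from $(\mu+\nu)/2$. At each, play a uniform action and record the next state. With high probability this takes $O(nH)=\tilde O(SAH^2/\eta)$ steps, and we stop if it takes more.

Let $n_s$ be the smallest number of samples of any action at $s$, and put $b(s)=\min(1,3\iota'/n_s)$. A Chernoff bound gives, with high probability,

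$$b\le\min\Big(1,\frac{16A\iota'}{n(\mu+\nu)}\Big).$$

By (8) and $\kappa\le\eta/(6SH)$, it follows that

$$\mathsf W(b)\le\eta,\qquad256CH\mu(s)b(s)\le\zeta\quad\text{for all }s.\tag{9}$$

Let $\hat P_{sa}$ be the empirical law of the first $n_s$ samples of $(s,a)$, chosen arbitrarily if $n_s=0$. Let $\hat{\mathsf W}$ be the clipped value under $\hat P$.

Let $\mathcal G$ be the set of $f\in[0,1]^{\mathcal S}$ whose values are multiples of $\eta/H$. Write $|f|$ for the size of the support of $f$. With products taken pointwise, define

$$R(f)=\min\big\{\hat{\mathsf W}\big(f/2-b(1+k)\big):\ k\in\mathbb Z_{\ge0}^{\mathcal S},\ \|k\|_1\le|f|\big\}.$$

The price of the union bound over $f$ is thus shared among the states through $k$, instead of being paid at every state.

**Lemma 5.** *With high probability, the following hold for all $f\in\mathcal G$.*

*(i) $R(f)\le\frac32\mathsf W(f)$.*

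*(ii) Some $k\in\mathbb Z_{\ge0}^{\mathcal S}$ with $\|k\|_1\le2|f|$ satisfies $\mathsf W(f-6b(2+k))\le6R(f)$.*

*Proof.* Condition on the sampled state-action pairs. Then $b$ is fixed, and the recorded next states are independent.

Put $\phi_\pm(v)=v\pm v(1-v)/2$. Both maps are bijections of $[0,1]$ with slopes in $[1/2,3/2]$. Call $V:\mathcal S\to[0,1]$ *$j$-accurate at $s$* if, for all $a$,

$$\gamma\hat P_{sa}\phi_+(V)\le\phi_+(\gamma P_{sa}V)+(1+j)b(s),$$
$$\gamma\hat P_{sa}\phi_-(V)\ge\phi_-(\gamma P_{sa}V)-(1+j)b(s).$$

A fixed $V$ fails to be $j$-accurate at $s$ with probability at most $\theta^{1+j}$, where $\theta=2Ae^{-\iota'}$. This is trivial if $b(s)=1$. Otherwise let $\sigma^2$ be the variance of $V$ under $P_{sa}$. Then

$$P_{sa}\phi_\pm(V)=\phi_\pm(P_{sa}V)\mp\sigma^2/2,$$

and $\phi_\pm(V)$ has variance at most $9\sigma^2/4$. By Bernstein's inequality, each one-sided deviation is at most $\sigma^2/2+3(1+j)\iota'/n_s$, except with probability $e^{-(1+j)\iota'}$. The claim follows from $\gamma\phi_+(v)\le\phi_+(\gamma v)$ and $\gamma\phi_-(v)\ge\phi_-(\gamma v)$.

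*A fixed point.* Let $(V^k)_{k\in\mathbb Z_{\ge0}^{\mathcal S}}$ be a fixed family of functions, and let $m\ge1$. We claim that, except with probability $(S\theta)^{m+1}$, some $k$ with $\|k\|_1\le m$ makes $V^k$ $k(s)$-accurate at every $s$.

Start from $k=0$. While accuracy fails at some $s$, increase $k(s)$ by one. Fix a possible sequence of $m+1$ increments. Suppose $s$ occurs $j\ge1$ times in it. At its last occurrence, a function determined by the sequence fails to be $(j-1)$-accurate at $s$, which has probability at most $\theta^j$. These events are independent across states, so the sequence occurs with probability at most $\theta^{m+1}$. There are $S^{m+1}$ sequences, which proves the claim.

The lemma is trivial for $f=0$. For $m=|f|\ge1$, apply the claim to the constant family $W_f$. Apply it also, for every $k$ with $\|k\|_1\le m$, to the family

$$V^{k'}=W_{f/3-2b(2+k+k')}.$$

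The total failure probability is at most $\sum_{m\ge1}2(2S^2H/\eta)^m(S\theta)^{m+1}$, which is small by the choice of $\iota'$.

*Part (i).* Let $k$ be the fixed point for $V=W_f$, and put $U=\phi_+(V)$. If $U(s)<1$, then $V(s)\ge f(s)+\gamma P_{sa}V$ for all $a$. Hence

$$U(s)\ge f(s)/2+\phi_+(\gamma P_{sa}V)\ge\big(f/2-b(1+k)\big)(s)+\gamma\hat P_{sa}U.$$

So $U$ is a supersolution under $\hat P$, and $R(f)\le U(s_0)\le\frac32\mathsf W(f)$.

*Part (ii).* Let $k$ attain $R(f)$, and let $k'$ be the fixed point of its family. Put $V=V^{k'}$ and $U=\phi_-(V)$. If $U(s)>0$, then for some $a$,

$$V(s)-\gamma P_{sa}V\le\big(f/3-2b(2+k+k')\big)(s).$$

The bounds on the slope, followed by accuracy, give

$$U(s)\le\big(f/2-b(2+k+k')\big)(s)+\phi_-(\gamma P_{sa}V)\le\big(f/2-b(1+k)\big)(s)+\gamma\hat P_{sa}U.$$

So $U$ is a subsolution under $\hat P$, and $V(s_0)\le2U(s_0)\le2R(f)$. By subadditivity, $\mathsf W(f-6b(2+k+k'))\le3V(s_0)\le6R(f)$. ∎

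**The functional.** To pay the old error $\epsilon_0$ only once, we apply Lemma 4 to

$$F(f)=\inf_{g\ge0}\big[\mathsf W(f-g)+256CH\langle\mu,g\rangle\big].$$

This functional is monotone and subadditive, and $F\le\mathsf W$. Since $\mathsf W(f)\le\mathsf W(f-g)+\mathsf W(g)$ and $\mu$ is a cover,

$$\mathsf W\le F+\epsilon_0.\tag{10}$$

Take $g=6bk$, with $k$ from Lemma 5(ii). By subadditivity and (9),

$$F(f)\le6R(f)+12\eta+12\zeta|f|\qquad(f\in\mathcal G).\tag{11}$$

**The rule.** Given $c'$, let $u\ge0$ minimize $\langle u,c'\rangle$ subject to

$$R(f)\le8\eta+\langle u,f\rangle\qquad\text{for all }f\in\mathcal G.\tag{12}$$

Return $w'=6u+12\zeta/c'$. Assume from now on that $\mathsf W(c')\le4\eta$.

*The rule returns a $65\eta$-envelope for $F$.* Let $f\in[0,1]^{\mathcal S}$ have $\langle w',f\rangle<\infty$. Round $f\mathbf 1\{f>c'\}$ down to $f_1\in\mathcal G$. Then

$$f\le f_1+c'+\eta/H,\qquad|f_1|\le\langle1/c',f\rangle.$$

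By (11) and (12),

$$F(f)\le F(f_1)+5\eta\le65\eta+\langle w',f\rangle.$$

*QE does not abort if $C\ge288C^*$.* Let $\mu^*\in\Omega$ attain $C^*$, and let $Z$ be the set given by Lemma 1(c) for $c'$. For $f\in[0,1]^{\mathcal S}$,

$$\mathsf W(f)\le\mathsf W(\mathbf 1_Z)+H\max_\pi\langle d^\pi,f\mathbf 1_{Z^c}\rangle\le5\eta+C^*H\langle\mu^*\mathbf 1_{Z^c},f\rangle.$$

By Lemma 5(i), the vector $u^*=\frac32C^*H\mu^*\mathbf 1_{Z^c}$ satisfies (12). Since $\mu^*\in\Omega$, Lemma 1(c) gives $\langle u^*,c'\rangle\le6C^*\eta$. Therefore

$$\langle w',c'\rangle\le36C^*\eta+12\zeta S=36C^*\eta+C\eta/8\le C\eta/4.$$

**Iteration.** By Lemma 4 and (10), a stage that does not abort turns a $(256C,\epsilon_0)$-cover into a $(128C,\ \epsilon_0+(65J+1)\eta)$-cover.

Start with the run of Theorem 2, which has $C=16S$. Then run stages with $C=8S,4S,\dots$, and stop at the first abort or when $C<1$. Return the last cover obtained. Since $C^*\ge1/2$, its parameter satisfies $C/2<288C^*$ in either case. Hence $128C<10^5C^*$.

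There are $O(\log2S)$ stages, so the total error is $O(J\eta\log2S)$. This is at most $\epsilon$ for a suitable $\eta=\tilde\Omega(\epsilon)$. The total number of steps is $\tilde O(SAH^2/\epsilon)$. ∎

### A.6 Proof of Theorem 4

In both constructions, unused states are unreachable.

**(a)** Let $s_0$ be the root of a deterministic binary tree with $n$ leaves, where $n\in(S/8,S/4]$ is a power of two. Every action at a leaf stays there, except for one hidden leaf-action pair. That pair enters a lock with probability $q=64\epsilon/H$ and otherwise stays. The lock is a chain of $\Lambda$ states ending in the absorbing state $s_*$. At each lock state, one secret action advances and all others lead to a sink. Choose the hidden pair and the secret actions uniformly at random.

Since $\log_2n+1+\Lambda\le2H$ and $\gamma^H\ge1/4$,

$$\max_\pi d^\pi(s_*)\ge\gamma^{2H}\frac q{q+1/H}\ge2\epsilon.$$

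Couple the run with a run on the *null* MDP, which has no hidden pair. The runs differ with probability at most $qT/(nA)\le1/4$.

The null output is independent of the secret actions. One of its episodes enters the lock with probability at most $qH$. On average over the secret actions, it then passes the lock with probability at most $A^{-\Lambda}$. So the null output, evaluated in the true MDP, has $\mathbb E\mu(s_*)\le64\epsilon A^{-\Lambda}$. By Markov's inequality, it exceeds $256\epsilon A^{-\Lambda}$ with probability at most $1/4$. The claim thus holds on average over the MDP, and hence for one MDP.

**(b)** Put $h=\lfloor H/4\rfloor$ and $k=48\Gamma$. Let $m\in[S/4,S/2-1]$ be a multiple of $k$. The MDP is a deterministic chain of $2h$ states ending in a sink, together with $m$ absorbing states.

At each of the last $h$ chain states, $A-1$ actions are *exits*. All other actions advance. An exit *succeeds* with probability $4\epsilon$, and otherwise leads to the sink. A successful exit leads to a uniform one of the $m$ absorbing states. The exception is one uniformly chosen hidden exit, which leads to a uniform element of a uniformly random subset $B$ of size $m/k$.

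Mix three policies equally: never exit, take an ordinary exit, and take the hidden exit. Since $\gamma^{2h}\ge1/2$, this shows $C_0^*\le6$. The third policy has $d^\pi(B)\ge2\epsilon$, so a correct output has $\mu(B)\ge\epsilon/(6\Gamma)$.

If the output takes the hidden exit with probability $p$, then $\mu(B)\le4\epsilon(p+1/k)$. So a correct output needs $p\ge1/k$. The output on the null MDP, which has no hidden exit, meets this condition with probability at most $k/(h(A-1))\le1/10$.

Let $n_0=\lfloor\sqrt{m/(10k)}\rfloor$. Conditionally on having no repetition, $n_0$ draws from the random set $B$ form a uniform tuple of distinct states. The same holds for uniform draws. So the two sequences can be coupled, except with probability $n_0^2k/m\le1/10$.

Each attempt at an exit takes at least $h$ steps. By Markov's inequality, the null run has more than $n_0$ successes at the hidden exit with probability at most

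$$\frac{4\epsilon T}{h^2(A-1)(n_0+1)}.$$

If this were at most $1/10$, the algorithm would be correct with probability at most $3/10$. Hence $T\gtrsim AH^2\sqrt{S/\Gamma}/\epsilon$. ∎

### A.7 Proof of Theorem 5

Put $U=V^*-V^\pi\in[0,1]^{\mathcal S}$ and $f=\max_a\mathrm{Adv}^\pi(\cdot,a)\ge0$. For an optimal action $a$ at $s$,

$$U(s)=\mathrm{Adv}^\pi(s,a)+\gamma P_{sa}U.$$

So $U$ is a subsolution for $f$, and $U(s_0)\le\mathsf W(f)\le\epsilon+CH\langle\mu,f\rangle$.

For the second claim we follow [AKLM21]. The partial derivative of the regularized objective in $\theta_{sa}$ is

$$Hd_\mu^\pi(s)\,\pi(a|s)\,\mathrm{Adv}^\pi(s,a)+\frac\lambda{SA}-\frac\lambda S\,\pi(a|s),$$

where $d_\mu^\pi\ge\mu/H$ is the visitation distribution started from $\mu$. If all these derivatives are at most $\lambda/(SA)$, then $\mu(s)f(s)\le\lambda/S$ for every $s$. Hence $\langle\mu,f\rangle\le\lambda$. ∎
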